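\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{{\bfseries The Cost of Limited Coefficient Information for Adaptive Schwarz Coarse Spaces in 3D Two-Material Media}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive coarse spaces are often selected from the values of the coefficient near the interface. We determine how much larger than necessary they must then be in the worst case. The setting is the additive Schwarz method with one layer of overlap on $N\ge(\log n)^3$ cubic subdomains, each with $n=H/h$ voxels per side, and a coefficient with two values of arbitrary contrast. Suppose that a condition number of order $K$ is required, with $K$ between an absolute constant and $n$, and that the coarse dimension is chosen from the $d\le n/40$ voxel layers next to the interface. The best worst case ratio of this dimension to the optimal dimension plus $N$ is then of order
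\[
Kn+n^2\min\Big\{\frac1{K^2},\frac{\log 2d}{Kd}\Big\}.
\]
The upper bound is attained by a locally supported coarse space. The lower bound holds for every deterministic selection rule. A loss of order $Kn$ is also unavoidable for contrast robust rules that inspect a fixed number of layers of whole subdomains, such as GenEO and adaptive GDSW.
\end{abstract}

\section{Introduction}
A two level Schwarz method can be made robust with respect to the coefficient by adding local eigenfunctions to its coarse space. Eikeland, Marcinkowski, and Rahman \cite{EMR} showed that in three dimensions it is enough to solve sparse eigenvalue problems on the subdomain faces and edges. These problems involve only the elements that touch the interface, and the threshold $1/K$ gives a condition number $O(K)$. Their analysis does not compare the size of the coarse space with the size that is actually needed. We make this comparison for two-material media, cubic subdomains, and one layer of overlap. We also determine how much can be gained by reading the coefficient to a greater depth.

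Let $m_K$ be the smallest dimension of any coarse space with condition number at most $K$. We measure the loss of a method by the ratio of its coarse dimension to $m_K+N$, where $N$ is the number of subdomains. Let $n=H/h$, $N\ge(\log n)^3$, and $K_0\le K\le n$ with an absolute constant $K_0$. For methods with condition number $O(K)$ we find the following orders for the worst case loss.
\begin{center}
\begin{tabular}{l|l|l}
method & loss & for the best $K$\\ \hline
wire basket space of \cite{EMR} & $n^2$ & $n^2$\\
best rule reading one layer & $Kn+n^2/K^2$ & $n^{4/3}$\\
best rule reading $\lfloor n/40\rfloor$ layers & $Kn+(n\log n)/K$ & $n\sqrt{\log n}$
\end{tabular}
\end{center}
Theorem~\ref{thm:main} covers all intermediate depths, and gives the dependence on $m_K$ as well. The loss $Kn$ persists for rules that see a fixed number of layers of subdomains, cf.\ Theorem~\ref{thm:local}. If no inclusion touches the interface from one side only, and $K\ge\sqrt n$, then the wire basket space already has loss of order $Kn$. On that class of media, eigenvalue problems on whole subdomains cannot improve on it in the worst case.

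The two terms have different origins. A method that stops at depth $d$ cannot know whether a highly conductive channel ends there or joins a large conductor. With only two materials, a connection matters for a channel that crosses the interface only if the channel has cross section at least of order $d/K$. There is room for $Kn^2/d$ such channels on a face. The second term comes from conductors that approach the interface without crossing it. It is governed by the capacity $d/\log d$ of a lattice path of diameter $d$. A single trace estimate shows that nothing else contributes.

Spectral coarse spaces for high contrast problems go back to \cite{GE}; see \cite{GenEO} for GenEO, \cite{GLR} for the two dimensional predecessor of \cite{EMR}, and \cite{AGDSW} for adaptive GDSW. Eigenvalue problems on slabs around the interface are known as economic variants, cf.\ \cite{KRR,ACMS,AGDSW}. It is well known that they may select extra functions when channels are connected outside the slab. Alber, Bastian, Hauck, and Scheichl \cite{ABHS} prove a priori estimates for related problems on rings, with constants that depend on the contrast, and they note the same effect. Ye \cite{Ye} uses locally indistinguishable coefficients to bound from below the approximation error of multiscale spaces built from limited information. Our lower bounds rest on the same principle, but concern the dimension needed for preconditioning. We are not aware of an earlier contrast independent estimate of the excess dimension in terms of the slab depth, or of a matching lower bound.

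Sections~\ref{sec:problem} and~\ref{sec:asm} fix the problem, the preconditioner, and the notion of a selection rule. The coarse space that attains the upper bound is defined in Section~\ref{sec:coarse}. Section~\ref{sec:est} contains the main theorems and their proofs, and Section~\ref{sec:wb} applies them to the wire basket space.

\section{Discrete problem and two-material media}\label{sec:problem}
We scale lengths so that $h=1$. Let $\Omega=(0,pn)^3$ with integers $p\ge2$ and $n\ge40$. It is divided into closed unit cubes $T$, called voxels. Each voxel is divided into six tetrahedra in the standard way. Let $V_h$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$. We seek $u_h\in V_h$ with
\[
a(u_h,v):=\int_\Omega\alpha\nabla u_h\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in V_h .
\]
A \emph{medium} is a coefficient $\alpha$ with a constant value $\alpha_T\in\{1,\eta\}$ on each voxel, where the contrast $\eta>1$ is arbitrary. Voxels are called \emph{low} or \emph{high} accordingly.

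We write $x\preceq y$ if $x\le Cy$ with an absolute constant $C$, and $x\asymp y$ if $x\preceq y\preceq x$. Distances are taken in the maximum norm. For a union $\omega$ of voxels, let
\[
E_\omega(u,v):=\sum_{T\subset\omega}\alpha_T\sum_{[x,y]\text{ edge of }T}(u(x)-u(y))(v(x)-v(y)).
\]
Let $E^1_\omega$ be the same form with $\alpha\equiv1$. We omit $\omega$ if $\omega=\overline\Omega$, and we write $E(u)=E(u,u)$, and likewise for other forms. Equivalence of seminorms on one voxel gives $a(u,u)\asymp E(u)$. Clearly $E^1_\omega(u)\le E_\omega(u)$.

We shall use three standard inequalities. Let $Q$ be a box of voxels with sides between $\ell$ and $2\ell$. A \emph{section} $S$ is the set of nodes of $Q$ in a lattice plane $x_j=\mathrm{const}$. With $\bar u_Q$ and $\bar u_S$ denoting nodal averages,
\begin{align}
\sum_{x\in S}(u(x)-\bar u_Q)^2&\preceq\ell\,E^1_Q(u),\label{eq:trace}\\
\max_{x\in Q}\,(u(x)-\bar u_Q)^2&\preceq E^1_Q(u),\label{eq:sob3}\\
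\max_{x\in S}\,(u(x)-\bar u_S)^2&\preceq\log(2\ell)\sum_{[x,y]\text{ voxel edge in }S}(u(x)-u(y))^2.\label{eq:sob2}
\end{align}
The first combines the trace and Poincar\'e inequalities. The second follows from the Sobolev--Poincar\'e inequality in $L^6$ and an inverse estimate. The third is the discrete Sobolev inequality in two dimensions; cf.\ \cite[Chapter 4]{TW}. By \eqref{eq:trace}, if $S'$ is a subset of any section of $Q$ with $\#S'\succeq\ell^2$, then
\begin{equation}\label{eq:means}
(\bar u_S-\bar u_Q)^2\preceq\ell^{-1}E^1_Q(u),\qquad
\ell^2\bar u_Q^2+\sum_{x\in S}u(x)^2\preceq\ell\,E^1_Q(u)+\sum_{x\in S'}u(x)^2 .
\end{equation}

\section{Additive Schwarz method and selection rules}\label{sec:asm}
\subsection{Geometric structures and interface weights}
The domain is partitioned into $N=p^3$ cubes $\Omega_i$ of side $n$. A \emph{face} $F$ is a closed square shared by two of them, and the interface $\Gamma$ is the union of the faces. We write $F_h$ and $\Gamma_h$ for their nodes that are not on $\partial\Omega$. Thus $\#\Gamma_h\asymp Nn^2$.

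For a node $x\in\overline\Omega_i$, let $\alpha_i(x)$ be the largest value of $\alpha$ on the voxels of $\overline\Omega_i$ that contain $x$. For $x\in\Gamma_h$, let $\beta_x$ be the second largest of the numbers $\alpha_i(x)$, counted with multiplicity. Define
\[
B(u,v):=\sum_{x\in\Gamma_h}\beta_xu(x)v(x),\qquad B_F(u,v):=\sum_{x\in F_h}\beta_xu(x)v(x).
\]
We call $x$ a \emph{crossing node} if $\beta_x=\eta$. The numbers of crossing nodes in $\Gamma_h$ and in $F_h$ are $M$ and $M_F$. A \emph{one-sided contact} is a node of $\Gamma_h$ that belongs to a high voxel but is not a crossing node.

\subsection{Space decomposition, optimal dimension, and rules}
As in \cite{EMR}, each subdomain is extended by one layer of elements. The local space $V_i\subset V_h$ is then spanned by the nodal basis functions of the nodes in $\overline\Omega_i\setminus\partial\Omega$. A coarse space is any subspace $V_0\subset V_h$. Let $P_i$ be the $a$-orthogonal projection onto $V_i$, and let $\kappa(\alpha,V_0)$ be the condition number of $P=\sum_{i=0}^NP_i$. Finite overlap gives $1\le\lambda_{\max}(P)\preceq1$. Hence the usual identity for $\lambda_{\min}(P)$, cf.\ \cite[Chapter 2]{TW}, yields
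\begin{equation}\label{eq:kappa}
\kappa(\alpha,V_0)\asymp\max_{0\ne u\in V_h}\frac1{E(u)}\min\Big\{\sum_{i=0}^NE(u_i):\ u=\sum_{i=0}^Nu_i,\ u_i\in V_i\Big\}.
\end{equation}
The optimal dimension and its relative size are
\[
m_K(\alpha):=\min\{\dim V_0:\kappa(\alpha,V_0)\le K\},\qquad
\mu(\alpha):=\frac{m_K(\alpha)+N}{Nn^2}.
\]

\begin{defn}\label{def:rule}
Fix $p$ and $n$. A \emph{rule} assigns to every medium a number $m(\alpha)$ and a coarse space $V_0(\alpha)$ with $\dim V_0(\alpha)\le m(\alpha)$.
\begin{itemize}
\item It has \emph{depth $d$} if $m(\alpha)$ depends only on $\eta$ and on the values of $\alpha$ on the voxels contained in $\{x:\dist(x,\Gamma)\le d\}$.
\item It is \emph{$R$-local} if $m(\alpha)=\sum_im^{(i)}(\alpha)$, where $m^{(i)}$ depends only on $\eta$ and on the values of $\alpha$ in $\Omega_i$ and in the $R$ surrounding layers of subdomains.
\end{itemize}
Its \emph{loss} is $\sup_\alpha m(\alpha)/(m_K(\alpha)+N)$.
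\end{defn}
Only the size of the coarse space is restricted. Its functions may have any support and may depend on the whole medium. The methods of \cite{EMR} have depth one, and a slab variant has the depth of its slabs. With the present overlap, GenEO and adaptive GDSW are $1$-local.

\section{A coarse space built from face constraints}\label{sec:coarse}
Fix $1\le K\le n$ and an integer $1\le d\le n/40$. We define two families of linear functionals on each face, and then build a coarse space from them.

\subsection{Slab based constraints}
Let $\omega_F:=\{x\in\overline\Omega:\dist(x,F)\le d\}$, and let $X_F$ be the space of restrictions of $V_h$ to $\omega_F$. Set $\lambda:=c_0/(3K)$, where $c_0\le1$ is the absolute constant of Lemma~\ref{lem:char}(i),(ii).

\begin{defn}\label{def:slab}
Find the finite eigenvalues $\sigma$ and eigenfunctions $\xi\in X_F$ of
\begin{equation}\label{eq:evp}
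E_{\omega_F}(\xi,v)=\sigma B_F(\xi,v)\qquad\forall v\in X_F.
\end{equation}
Let $\nu_F$ be the number of eigenvalues below $\lambda$. The slab based constraints are the functionals $B_F(\xi,\cdot)$ of the corresponding eigenfunctions.
\end{defn}
If they vanish at $w$, then $B_F(w)\le\lambda^{-1}E_{\omega_F}(w)$.

\subsection{Node based constraints}
\begin{defn}\label{def:node}
Cover $F$ by $O(n^2/K^2)$ lattice squares in $F$ of side $\lfloor K\rfloor$, with bounded overlap. The node based constraints are the nodal averages over these squares and the values at the $M_F$ crossing nodes.
\end{defn}
Suppose that they vanish at $w$, and let $F\subset\partial\Omega_i$. Apply \eqref{eq:trace} to the cubes in $\overline\Omega_i$ that stand on the squares. This gives $B_F(w)=\sum_{x\in F_h}w(x)^2\preceq KE_{\overline\Omega_i}(w)$.

\subsection{The coarse space}
On each face we keep the smaller of the two families, and denote its size by $k_F$. Let $\widehat\Omega_i:=\{x\in\overline\Omega:\dist(x,\Omega_i)\le d\}$, and let $Y_i$ be the space of restrictions of $V_h$ to $\widehat\Omega_i$. Let $Y_i'\subset Y_i$ be the common kernel of the constraints on the faces of $\Omega_i$. For either family,
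\begin{equation}\label{eq:kernel}
\sum_{F\subset\partial\Omega_i}B_F(w)\preceq KE_{\widehat\Omega_i}(w)\qquad\forall w\in Y_i'.
\end{equation}
In particular $Y_i'$ contains no nonzero constant, so $E_{\widehat\Omega_i}$ is definite on it. Hence $Y_i=Y_i'\oplus Y_i''$, where $Y_i''$ is the $E_{\widehat\Omega_i}$-orthogonal complement of $Y_i'$.

Assign each node $x\in\Omega$ to one subdomain with $x\in\overline\Omega_i$ and maximal $\alpha_i(x)$. Let $\chi_i$ be the indicator of the nodes assigned to $\Omega_i$. With products taken nodewise, $\chi_iY_i\subset V_i$. We define
\begin{equation}\label{eq:V0}
V_0(\alpha):=\sum_{i=1}^N\chi_iY_i'',\qquad m(\alpha):=2\sum_Fk_F.
\end{equation}
This rule has depth $d$ and is $1$-local.

\begin{remark}
The ingredients are known. The space $Y_i''$ consists of constrained energy minimizers, as in BDDC \cite{Dohrmann}. They are glued as in \cite{GenEO}, with an extreme form of the usual coefficient scaling \cite{TW}. Our contribution is the estimate of the dimension.
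\end{remark}

\section{Dimension estimates for the coarse spaces}\label{sec:est}
The main result is Theorem~\ref{thm:main}. It is expressed through the function
\[
\Phi(\mu):=\min\Big\{1,\ K\sqrt\mu,\ \frac Kd\Big\}+\min\Big\{\frac1{K^2},\ \frac{\log2d}{Kd}\Big\}.
\]

\begin{thm}\label{thm:main}
There is an absolute constant $K_0$ such that the following holds for $K_0\le K\le n$ and $1\le d\le n/40$.
\begin{itemize}
\item[(a)] If $p\ge\log n$, then for every medium the rule \eqref{eq:V0} satisfies
\[
\kappa(\alpha,V_0(\alpha))\preceq K,\qquad m(\alpha)\preceq m_K(\alpha)+Nn^2\,\Phi(\mu(\alpha)).
\]
For arbitrary $p\ge2$ this holds with the entry $K\sqrt\mu$ deleted from $\Phi$.
\item[(b)] Let $\Lambda\ge1$ and $n^{-2}\le\mu_0\le1$. Suppose that a rule of depth $d$ gives $\kappa\le\Lambda K$ for all media. Then there is a medium with
\[
\mu(\alpha)\preceq\min\{\mu_0,d^{-2},K^{-2}\},\qquad m(\alpha)\ge c(\Lambda)\,Nn^2\,\Phi(\mu_0),
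\]
where $c(\Lambda)>0$ depends only on $\Lambda$.
\end{itemize}
Consequently, if $p\ge\log n$ and $\Lambda$ is a sufficiently large fixed constant, the smallest loss of a rule of depth $d$ with $\kappa\le\Lambda K$ is of order
\begin{equation}\label{eq:loss}
Kn+n^2\min\Big\{\frac1{K^2},\frac{\log2d}{Kd}\Big\}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:local}
For each integer $R\ge0$ there is $C_R$ with the following property. Let $p\ge2R+2$ and $C_R\le K\le n$. Consider an $R$-local rule whose condition number has any finite bound that is independent of the medium. Then there is a medium without one-sided contacts such that
\[
m_K(\alpha)\le C_RN\qquad\text{and}\qquad m(\alpha)\ge KnN/C_R .
\]
\end{thm}
For $R\ge1$ and $K\ge\sqrt{\log n}$, Theorem~\ref{thm:local} is sharp by Theorem~\ref{thm:main}(a) with $d=\lfloor n/40\rfloor$. Both theorems are proved at the end of the section. We begin by reducing the condition number to the pair of forms $E$ and $B$.

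\begin{lem}\label{lem:split}
For $u_i\in V_i$, $i=1,\dots,N$, and for $w\in Y_i$,
\[
B\Big(\sum_{i=1}^Nu_i\Big)\preceq\sum_{i=1}^NE(u_i),\qquad
E(\chi_iw)\preceq E_{\widehat\Omega_i}(w)+\sum_{F\subset\partial\Omega_i}B_F(w).
\]
\end{lem}
\begin{proof}
Let $x\in\Gamma_h\cap\overline\Omega_i$. By the definition of $\beta_x$, some other subdomain has a voxel $T\ni x$ with $\alpha_T\ge\beta_x$. One vertex of $T$ is outside $\overline\Omega_i$, and $u_i$ vanishes there. Hence $\beta_xu_i(x)^2\le3E_T(u_i)$. At most eight of the $u_i$ are nonzero at $x$, so summation gives the first estimate.

For the second, only edges $[x,y]$ with $\chi_i(x)=1$ and $\chi_i(y)=0$ need attention. Such an edge of a voxel $T$ contributes $\alpha_Tw(x)^2$. If $T\not\subset\overline\Omega_i$, then $x\in\Gamma_h$ and $\alpha_T\le\beta_x$. If $T\subset\overline\Omega_i$, then either $y\in\partial\Omega$ and $w(y)=0$, or $y$ is assigned to another subdomain and $\alpha_T\le\beta_y$. In these two cases we use $w(x)^2\le2w(y)^2+2(w(x)-w(y))^2$.
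\end{proof}

Parts (i) and (ii) of the next lemma are a version of the familiar spectral description of optimal coarse spaces, cf.\ \cite{XZ}.

\begin{lem}\label{lem:char}
There are absolute constants $c_0\in(0,1]$ and $K_0$ such that the following holds for $K\ge K_0$.
\begin{itemize}
\item[(i)] If $E(u)\le(c_0/K)B(u)$ on a subspace $U\subset V_h$, then $m_K(\alpha)\ge\dim U$.
\item[(ii)] If $B(u)\le c_0KE(u)$ on a subspace of codimension $k$ in $V_h$, then $m_K(\alpha)\le k$.
\item[(iii)] For $K\le n$, the space \eqref{eq:V0} gives $\kappa\preceq K$.
\end{itemize}
\end{lem}
\begin{proof}
(i) If $\dim V_0<\dim U$, some nonzero $u\in U$ is $B$-orthogonal to $V_0$. By Lemma~\ref{lem:split}, every splitting of $u$ satisfies
\[
(K/c_0)E(u)\le B(u)\le B(u-u_0)\preceq\sum_{i\ge1}E(u_i).
\]
For small $c_0$, \eqref{eq:kappa} gives $\kappa>K$.

(ii) Take for $V_0$ the $E$-orthogonal complement of the subspace. Write $u=u_0+w$ accordingly and set $u_i=\chi_iw$. Lemma~\ref{lem:split} gives $\kappa\preceq1+c_0K$. Hence $\kappa\le K$ if $c_0$ is small and $K_0$ is large.

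(iii) Write $u|_{\widehat\Omega_i}=w_i'+w_i''$ with $w_i'\in Y_i'$ and $w_i''\in Y_i''$. Set $u_i=\chi_iw_i'$ and $u_0=\sum_i\chi_iw_i''$. Lemma~\ref{lem:split}, \eqref{eq:kernel}, and orthogonality give $E(u_i)\preceq KE_{\widehat\Omega_i}(u)$. By finite overlap, $\sum_{i\ge1}E(u_i)\preceq KE(u)$ and $E(u_0)\preceq E(u)+\sum_{i\ge1}E(u_i)$.
\end{proof}

From now on $K_0\le K\le n$, and $K_0$ is enlarged when needed. Part (ii) gives $m_K\le\#\Gamma_h$, so $n^{-2}\le\mu(\alpha)\preceq1$.

\subsection{Upper estimates}
Many crossing nodes force every coarse space to be large, however the channels are connected. We show this with disjointly supported test functions, as is done for Steklov eigenvalues in \cite{CEG}.

\begin{lem}\label{lem:cross}
If $p\ge\log n$, then $M\preceq Nn^2K\sqrt{\mu(\alpha)}$.
\end{lem}
\begin{proof}
Choose a power of two $L\le n/2$ with $L\asymp\mu(\alpha)^{-1/2}$. For $\ell=1,2,4,\dots,L$, partition $\mathbb Z^3$ into dyadic blocks of $\ell^3$ nodes. Call a block \emph{heavy} if it contains more than $C_1K\ell$ crossing nodes, and \emph{light} otherwise. Here $C_1\ge1$, so blocks with $\ell=1$ are light.

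Let $Q$ be a heavy block in $\Omega$ at distance at least $\ell$ from $\partial\Omega$. The nodal function $v=(1-\dist(\cdot,Q)/\ell)_+$ belongs to $V_h$, and
\[
E(v)\preceq\eta\ell,\qquad B(v)\ge C_1K\eta\ell .
\]
Fix $C_1$ so that $E(v)\le(c_0/K)B(v)$. For a fixed fraction of these blocks, no voxel carries two of the functions $v$. By Lemma~\ref{lem:char}(i), there are $O(m_K)$ such blocks of each size.

Every other heavy block meets one of the $3(p-1)$ planar squares of side $pn$ that form $\Gamma$, within distance $2\ell$ of its perimeter. There are $O(p^2n/\ell)$ of these.

For each crossing node, take the largest light block containing it. This block either has size $L$, or is one of the eight children of a heavy block. Only $O(Nn^2/L^2)$ blocks of size $L$ meet $\Gamma_h$. Therefore
\[
M\preceq KL\frac{Nn^2}{L^2}+\sum_\ell K\ell\Big(m_K+\frac{p^2n}\ell\Big)
\preceq K\Big(\frac{Nn^2}L+m_KL+p^2n\log n\Big).
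\]
Since $p^2n\log n\le Nn$, each of the three terms is $O(Nn^2\sqrt{\mu(\alpha)})$.
\end{proof}

We now fix a face $F$ and compare \eqref{eq:evp} with its Dirichlet version. On nodal functions on $\omega_F$, define the positive definite form
\[
\mathcal A:=E_{\omega_F}+\lambda B_F.
\]
Let $Z$ be the set of nodes of $\omega_F$ at distance exactly $d$ from $F$. Every node of $\partial\omega_F$ lies in $Z$ or on $\partial\Omega$. For $x\in F_h$, the Green function $G_x\in X_F$ is given by $\mathcal A(G_x,v)=v(x)$ for all $v\in X_F$. We estimate it through the capacity of its level sets, a device that goes back to \cite{LSW}. No Harnack inequality is available uniformly in $\eta$, so we use only that the level sets are connected.

\begin{lem}\label{lem:green}
For $x\in F_h$ and $z\in Z$,
\[
G_x(z)\le\frac1{\lambda\beta_x}\qquad\text{and}\qquad G_x(z)\preceq\frac{\log2d}d+\frac1{\lambda d^2}.
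\]
\end{lem}
\begin{proof}
We may assume that $t:=G_x(z)>0$. Let $\mathcal C$ be the component of the node set $\{G_x\ge t\}$ that contains $z$, where nodes are joined by voxel edges. Its indicator belongs to $X_F$. If $x\notin\mathcal C$, then $\mathcal A(G_x,1_{\mathcal C})=0$. But all terms in this expression are nonnegative, and an edge leaving $\mathcal C$ gives a positive one. Hence $x\in\mathcal C$. The first bound follows from $t\le G_x(x)$ and
\[
G_x(x)=\mathcal A(G_x)\ge\lambda\beta_xG_x(x)^2.
\]

Put $v=\min\{G_x,t\}/t$. A termwise comparison gives
\[
\mathcal A(v)\le t^{-1}\mathcal A(G_x,v)=t^{-1}.
\]
The box $Q=(x+[-d,d]^3)\cap\overline\Omega$ lies in $\omega_F$ and has sides between $d$ and $2d$. Follow a path in $\mathcal C$ from $x$ towards $z$ until it first reaches distance $d$ from $x$. This part of the path lies in $Q$ and meets $d+1$ parallel sections. In one of them, say $S$, the sum of the squared differences of $v$ along edges is at most $E^1_Q(v)/d$. Moreover, $v(y)=1$ at some $y\in S$.

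The set $F\cap Q$ has at least $d^2$ nodes, and $v$ vanishes at those on $\partial\Omega$. Thus \eqref{eq:sob2} and \eqref{eq:means} give
\begin{align*}
1&\preceq(v(y)-\bar v_S)^2+(\bar v_S-\bar v_Q)^2+\bar v_Q^2\\
&\preceq\frac{\log2d}dE^1_Q(v)+\frac1{d^2}B_F(v)
\le\Big(\frac{\log2d}d+\frac1{\lambda d^2}\Big)\frac1t .\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:slab}
The numbers $\nu_F$ of Definition~\ref{def:slab} satisfy
\[
\sum_F\nu_F\preceq m_K(\alpha)+\min\Big\{M,\frac{Nn^2K}d\Big\}+Nn^2\Big(\frac{\log2d}{Kd}+\frac1{d^2}\Big).
\]
\end{lem}
\begin{proof}
Let $X_F^0\subset X_F$ consist of the functions that vanish on $\partial\omega_F$. Let $\nu_F^0$ be the number of eigenvalues below $3\lambda=c_0/K$ when \eqref{eq:evp} is posed on $X_F^0$. Color the faces with a bounded number of colors so that slabs of equal color are disjoint. For one color, extend the corresponding eigenfunctions by zero. Their span satisfies the hypothesis of Lemma~\ref{lem:char}(i). Hence
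\begin{equation}\label{eq:dir}
\sum_F\nu_F^0\preceq m_K(\alpha).
\end{equation}

Let $G_x^0\in X_F^0$ be the Green function of $\mathcal A$ on $X_F^0$. Define symmetric matrices indexed by $F_h$,
\[
\mathsf G_{xy}=\lambda\sqrt{\beta_x\beta_y}\,G_x(y),\qquad
\mathsf G^0_{xy}=\lambda\sqrt{\beta_x\beta_y}\,G^0_x(y).
\]
Their eigenvalues are $\lambda/(\lambda+\sigma)$, where $\sigma$ runs over the finite eigenvalues of \eqref{eq:evp} on $X_F$ and on $X_F^0$, respectively. So $\nu_F$ counts the eigenvalues of $\mathsf G$ above $1/2$, and $\nu_F^0$ counts those of $\mathsf G^0$ above $1/4$. Since $X_F^0\subset X_F$, the matrix $\mathsf G-\mathsf G^0$ is positive semidefinite. It has at most $4\tr(\mathsf G-\mathsf G^0)$ eigenvalues above $1/4$. Weyl's inequality therefore gives
\begin{equation}\label{eq:weyl}
\nu_F\le\nu_F^0+4\tr(\mathsf G-\mathsf G^0).
\end{equation}

To bound the trace, let $\psi$ minimize $\mathcal A$ among all nodal functions on $\omega_F$ that equal one on $Z$. No further condition is imposed on $\partial\Omega$. Truncation shows that $0\le\psi\le1$. We have $\mathcal A(\psi,1-\psi)=0$, and $\omega_F$ has $O(n^2d)$ voxels. Hence
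\begin{equation}\label{eq:current}
\sum_{x\in F_h}\lambda\beta_x\psi(x)=\mathcal A(\psi,1)=\mathcal A(\psi)\le\mathcal A\big(\dist(\cdot,F)/d\big)\preceq\frac{\eta n^2}d .
\end{equation}

Let $t_x=\max\{0,\max_ZG_x\}$. The function $t_x\psi-(G_x-G_x^0)$ is $\mathcal A$-orthogonal to $X_F^0$ and nonnegative on $\partial\omega_F$. By the discrete maximum principle it is nonnegative at $x$. Thus
\[
\tr(\mathsf G-\mathsf G^0)\le\sum_{x\in F_h}\lambda\beta_xt_x\psi(x).
\]
At crossing nodes, Lemma~\ref{lem:green} gives $t_x\le1/(\lambda\eta)$. Their contribution is therefore at most $M_F$. By \eqref{eq:current}, it is also $O(n^2/(\lambda d))$. At the other nodes $\beta_x=1$, and we use $\psi\le1$ and the second bound of Lemma~\ref{lem:green}. As $\lambda\asymp1/K$, we obtain
\[
\tr(\mathsf G-\mathsf G^0)\preceq\min\Big\{M_F,\frac{n^2K}d\Big\}+n^2\Big(\frac{\log2d}{Kd}+\frac1{d^2}\Big).
\]
Insert this into \eqref{eq:weyl}, sum over the faces, and use \eqref{eq:dir}.
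\end{proof}

\subsection{Two constructions}
In the \emph{background medium}, the voxels that meet $\Gamma$ are low and all others are high. The high voxels of a subdomain form its \emph{core}. Both constructions modify this medium near faces normal to the $x_1$-axis. Given an integer $L\le n/5$, a \emph{window} $W$ on such a face is a square array of $\lfloor n/(2L)\rfloor^2$ lattice squares of side $L$, called \emph{tiles}. We place it at distance at least $n/5$ from $\partial F$, in the same position on every face.

For a given geometry, let $\mathcal H$ be the set of nodes of the high voxels. Fix one node in each connected component of their union. If $u$ vanishes at these nodes, summation along paths gives $u(x)^2\le\#\mathcal H\cdot E(u)/\eta$ for $x\in\mathcal H$. Hence, for such $u$,
\begin{equation}\label{eq:high}
\sum_{x\in\mathcal H}u(x)^2\le E(u)\qquad\text{if }\eta\ge(\#\mathcal H)^2 .
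\end{equation}
We always take $\eta$ at least this large. Then also
\begin{equation}\label{eq:near}
\sum_{x:\ \dist(x,\mathcal H)\le1}u(x)^2\preceq E(u).
\end{equation}

The first construction uses thick wires that are pinched where they cross the interface.

\begin{lem}\label{lem:wires}
Let $R\ge0$, $p\ge2R+2$, and $K'\ge K$, with $K$ larger than a constant depending on $R$. Let $1\le D_0\le n/40$ be an integer, with $D_0=\lfloor n/40\rfloor$ if $R>0$. There are four media $\alpha_{00},\alpha_{01},\alpha_{10},\alpha_{11}$ of equal contrast and without one-sided contacts that have the following properties. The constants depend only on $R$.
\begin{itemize}
\item[(i)] The media agree up to depth $D_0$, and every $R$-local rule satisfies
\[
m(\alpha_{00})+m(\alpha_{11})=m(\alpha_{01})+m(\alpha_{10}).
\]
\item[(ii)] $m_{K'}(\alpha_{00})\succeq Nn^2\min\{1,K/D_0\}$.
\item[(iii)] $m_K(\alpha_{01})+m_K(\alpha_{10})\preceq Nn^2/D_0^2$.
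\end{itemize}
\end{lem}
\begin{proof}
With a constant $C_2\le K$ to be fixed below, set
\[
s=\max\Big\{3,\Big\lceil\sqrt{C_2D_0/K}\,\Big\rceil\Big\},\qquad D=s\lceil D_0/s\rceil .
\]
Then $s\le3D_0$ and $D_0\le D\le4D_0\le n/10$. We use tiles of side $D$, each divided into small squares of side $s$.

In each row of subdomains along the $x_1$-axis, number the subdomains $1,\dots,p$. A \emph{run} consists of the subdomains $j,\dots,j+2R+1\le p$, where $j\equiv1\pmod{4R+2}$. The number of runs is of order $N$. Let $z_1<\dots<z_J$, with $J=2R+1$, be the $x_1$-coordinates of the faces inside a run. Put $I=[z_1-D-1,\ z_J+D+1]$.

Starting from the background medium, make the box $I\times W$ low. For each small square $[b,b+s]\times[b',b'+s]$, insert the high \emph{wire}
\[
I\times[b+1,b+s-1]\times[b'+1,b'+s-1].
\]
In each slab $|x_1-z_k|\le1$, keep only one column of two voxels of the wire, its \emph{neck}. This defines $\alpha_{11}$. The wires share no nodes with each other, and they meet the cores only at their two ends. The cores remain connected. The only nodes of $\mathcal H$ on $\Gamma$ are the four crossing nodes of each neck.

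To \emph{cut} an end means to make the last voxel layer of the wire low. Cut all left ends to get $\alpha_{01}$, all right ends to get $\alpha_{10}$, and both to get $\alpha_{00}$.

(i) The voxels that are cut contain points at distance $D+1>D_0$ from $\Gamma$. The numbers of a subdomain with left ends and of a subdomain with right ends differ by at least $2R+1$. So each $m^{(i)}$ depends on at most one of the two cutting operations, and the identity holds term by term.

(ii) In $\alpha_{00}$, let $u$ take the value $c_w$ at the nodes of the wire $w$, and zero at all other nodes. It is constant on every high voxel. Thus $E(u)\le C\sum_wc_w^2$ with $C$ independent of $\eta$, while $B(u)\ge\eta\sum_wc_w^2$. For large $\eta$, Lemma~\ref{lem:char}(i) shows that $m_{K'}$ is at least the number of wires. This number is of order $Nn^2/s^2\asymp Nn^2\min\{1,K/D_0\}$.

(iii) The necks divide a wire into $J+1$ boxes. Each has a square cross section of side $s-2\asymp s$, and length between $s-2$ and $O(D)$. Cover such a box by a chain of $O(D/s)$ cubes of side $s-2$, with bounded overlap, so that consecutive cubes share a section. By \eqref{eq:means}, the squared difference of the averages over two consecutive cubes is $O(1/s)$ times the $E^1$-energy in these cubes. Apply the Cauchy--Schwarz inequality along the chain and \eqref{eq:sob3} at its ends, and pass through the necks along their edges. For any two nodes $x,y$ of a wire $w$, this gives
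\begin{equation}\label{eq:res}
(u(x)-u(y))^2\preceq(1+D/s^2)\,E^1_w(u).
\end{equation}

At the uncut end of a run, the core contains a cube $Q$ of side $D$ directly behind each tile. We require $\bar u_Q=0$ for all these cubes. We also impose the conditions for \eqref{eq:high}. There are at most $N$ of the latter, since each wire is attached to a core. In total there are $O(Nn^2/D^2)$ conditions.

In \eqref{eq:res}, let $x$ be a crossing node, and average over the $(s-1)^2$ nodes $y$ where the wire meets its cube $Q$. Sum over the wires and use \eqref{eq:trace} on each $Q$. All wires and cubes consist of high voxels, so
\[
\eta\sum_{x\text{ crossing}}u(x)^2\preceq\eta\Big(1+\frac D{s^2}\Big)\sum_wE^1_w(u)+\eta\,\frac D{s^2}\sum_QE^1_Q(u)\preceq\Big(1+\frac D{s^2}\Big)E(u).
\]
Every other node of $\Gamma_h$ has weight one and is within distance one of $\mathcal H$. It is covered by \eqref{eq:near}. Hence $B(u)\le C(1+4K/C_2)E(u)$, where $C$ depends on $R$ but not on $C_2$. Take $C_2=8C/c_0$. Then $B(u)\le c_0KE(u)$ for $K\ge C_2$, and Lemma~\ref{lem:char}(ii) applies.
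\end{proof}

The second construction has no crossing nodes. Conducting plates lie next to the interface and are attached to the cores by thin wires.

\begin{lem}\label{lem:plates}
For each $\Lambda\ge1$ there is $C_\Lambda\ge2$ with the following property. Let $1\le d\le n/40$, and suppose that
\[
r:=\Big\lceil C_\Lambda\max\Big\{K,\sqrt{Kd/\log2d}\Big\}\Big\rceil\le n/10 .
\]
Then there are two media $\alpha,\alpha'$ of equal contrast that agree up to depth $d$ and satisfy
\[
m_K(\alpha)\le N,\qquad m_{\Lambda K}(\alpha')\succeq Nn^2/r^2 .
\]
\end{lem}
\begin{proof}
Let $\gamma=\lfloor K/C_3\rfloor$, where the absolute constant $C_3\ge1$ is fixed below and $K_0\ge C_3$. Then $1\le\gamma\le r/2$. Let $\ell=\lfloor n/4\rfloor$. On every face normal to the $x_1$-axis, take a window with tiles of side $2r$. For each tile use coordinates in which it is $\{0\}\times[-r,r]^2$.

Starting from the background medium, make the \emph{cell} $[-\ell,\ell]\times[-r,r]^2$ low. Then insert the high plate and wire
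\[
[1,2]\times[-r+\gamma,r-\gamma]^2\qquad\text{and}\qquad[2,\ell]\times[0,1]^2 .
\]
This defines $\alpha$. In $\alpha'$, each wire is shortened to $[2,d+2]\times[0,1]^2$. The two media agree up to depth $d$, and $\beta\equiv1$ for both.

In $\alpha$ every plate is attached to a core, so \eqref{eq:high} holds under at most $N$ conditions. Interface nodes outside the windows are covered by \eqref{eq:near}. Cover each tile by squares of side $2\gamma$ contained in it, with bounded overlap. The cube standing on such a square, on the side $x_1\ge0$, contains at least $\gamma^2$ plate nodes in the plane $x_1=1$. Taking these as $S'$ in \eqref{eq:means} and summing, we get
\[
B(u)\preceq\gamma E(u)+\sum_{x\in\mathcal H}u(x)^2\preceq\gamma E(u).
\]
For $C_3$ large this gives $B(u)\le c_0KE(u)$, and hence $m_K(\alpha)\le N$. From here on $\gamma\asymp K$.

For $\alpha'$ we construct one test function in each cell. Let $b=\lceil\sqrt{r\gamma}\,\rceil\le r$, and let $\rho(x)$ be the distance from $x$ to the shortened wire. At the nodes of the cell, set
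\begin{align*}
v_1(x)&=\Big(1-\frac{\dist(x_1,[0,2])}b\Big)_+\min\Big\{1,\frac{r-\max\{|x_2|,|x_3|\}}\gamma\Big\},\\
v_2(x)&=\Big(1-\frac{\log(1+\rho(x))}{\log r}\Big)_+ .
\end{align*}
Since $d+1+r\le\ell$, both vanish on the boundary of the cell. We extend them by zero. Counting the normal and the tangential differences gives
\[
E^1(v_1)\preceq\frac{r^2}b+\frac{br}\gamma\preceq r^{3/2}\gamma^{-1/2}.
\]
There are $O((1+k)(d+k))$ edges at distance $k$ from the shortened wire. On each of them $v_2$ changes by at most $1/((1+k)\log r)$. Hence
\[
E^1(v_2)\preceq\sum_{k=0}^{r-2}\frac{d+k}{(1+k)\log^2r}\preceq\frac d{\log r}+r .
\]

The function $v=\max\{v_1,v_2\}$ equals one on all high voxels of the cell. Therefore $E(v)=E^1(v)\le E^1(v_1)+E^1(v_2)$. It also equals one on the part of the tile below the plate, so $B(v)\ge r^2$. Using $\gamma\le r$ and $\log r\succeq\log2d$, we find
\[
\frac{E(v)}{B(v)}\preceq\frac1{\sqrt{r\gamma}}+\frac d{r^2\log r}\preceq\frac1{K\sqrt{C_\Lambda}} .
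\]
Choose $C_\Lambda$ so that this quotient is at most $c_0/(\Lambda K)$. Functions from different cells are orthogonal for both $E$ and $B$. The number of cells is of order $Nn^2/r^2$, and Lemma~\ref{lem:char}(i) completes the proof.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The bound on $\kappa$ is Lemma~\ref{lem:char}(iii). Let $\varphi_1=\min\{1,K\sqrt{\mu(\alpha)}\}$ if $p\ge\log n$, and $\varphi_1=1$ otherwise. Let $\varphi=\min\{\varphi_1,K/d\}$. Lemma~\ref{lem:cross} and $M\le\#\Gamma_h$ give $M\preceq Nn^2\varphi_1$. The rule takes the smaller family on each face. Hence Lemma~\ref{lem:slab} and Definition~\ref{def:node} give both
\begin{align}
m(\alpha)&\preceq m_K(\alpha)+Nn^2\Big(\varphi+\frac{\log2d}{Kd}+\frac1{d^2}\Big),\label{eq:b1}\\
m(\alpha)&\preceq Nn^2(\varphi_1+K^{-2}).\label{eq:b2}
\end{align}
If $d\ge K\log2d$, the second minimum in $\Phi$ is $(\log2d)/(Kd)\succeq d^{-2}$, and \eqref{eq:b1} gives the claim.

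If $d<K\log2d$, the second minimum is $K^{-2}$, and $\log2d\preceq K$. When $\varphi=\varphi_1$, use \eqref{eq:b2}. When $\varphi=K/d$, use \eqref{eq:b1}, whose last two terms are then $O(\varphi)$.

(b) It suffices to treat the two summands of $\Phi(\mu_0)$ separately. For the first, apply Lemma~\ref{lem:wires} with $R=0$, $K'=\Lambda K$, and
\[
D_0=\min\Big\{\lfloor n/40\rfloor,\ \big\lceil\max\{d,K,\mu_0^{-1/2}\}\big\rceil\Big\}\asymp\max\{d,K,\mu_0^{-1/2}\}.
\]
Since $D_0\ge d$,
\[
m(\alpha_{01})=m(\alpha_{00})\ge m_{\Lambda K}(\alpha_{00})\succeq Nn^2\min\{1,K\sqrt{\mu_0},K/d\},
\]
while $\mu(\alpha_{01})\preceq D_0^{-2}$.

The second summand is comparable to $r^{-2}$, with $r$ from Lemma~\ref{lem:plates} and constants depending on $\Lambda$. If $r\le n/10$, that lemma gives $\mu(\alpha)\le2n^{-2}$ and $m(\alpha)=m(\alpha')\succeq Nn^2/r^2$. If $r>n/10$, then $Nn^2/r^2\preceq N$. In that case the first construction with $\mu_0=n^{-2}$ gives a medium with $\mu\preceq n^{-2}$ and $m\succeq KnN$, which is enough.

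Finally, divide (a) by $m_K+N=Nn^2\mu(\alpha)$ and use $\mu(\alpha)\ge n^{-2}$. This bounds the loss of the rule \eqref{eq:V0} by a multiple of \eqref{eq:loss}. Part (b) with $\mu_0=n^{-2}$ gives the reverse bound for every rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $K'\ge K$ bound the condition number of the rule, and apply Lemma~\ref{lem:wires} with $D_0=\lfloor n/40\rfloor$. As $m(\alpha_{11})\ge0$,
\[
m(\alpha_{01})+m(\alpha_{10})\ge m(\alpha_{00})\ge m_{K'}(\alpha_{00})\succeq KnN,
\]
with a constant depending on $R$. One of the two media on the left has the required size, and both have $m_K\preceq N$.
\end{proof}

\begin{remark}
The restriction to two materials is essential for the upper bound. In the proof of Lemma~\ref{lem:wires}, take $s=3$, keep the value $\eta$ on the necks, and raise it to $\eta^2$ on all other high voxels. Parts (i) and (ii) are proved as before, now with a number of wires of order $Nn^2$. Lemmas~\ref{lem:split} and~\ref{lem:char}(i),(ii) do not use the number of materials.

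In $\alpha_{01}$ or $\alpha_{10}$, let $u$ vanish at one node of each core. Follow each wire from a neck to its core. The necks on these paths contribute at most $C(R)E(u)$ to $B(u)$. The other voxels contribute at most $CE(u)/\eta$, with $C$ depending only on the geometry. Together with \eqref{eq:near}, this gives $m_K\le N$ for large $\eta$ and for $K$ above a constant depending on $R$. With three materials, every robust rule that has depth at most $n/40$, or is $R$-local with $p\ge2R+2$, therefore has loss at least of order $n^2$.
\end{remark}

\section{Consequences for the wire basket based coarse space}\label{sec:wb}
The wire basket space of \cite{EMR} has one function for each of the $O(Nn)$ nodes on the subdomain edges and vertices. It also has one for each eigenvalue below the threshold of the following pair of forms, on functions that vanish on $\partial F$:
\[
a_F(u)=\int_F\overline\alpha\,|\nabla_Fu|^2,\qquad b_F(u)=\sum_{x\in F_h}\overline\alpha_xu(x)^2 .
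\]
Here $\overline\alpha$ is the larger of the values on the two sides of $F$, and $\overline\alpha_x=\max_i\alpha_i(x)$. The threshold $1/K$ gives $\kappa\preceq K$ by \cite[Theorem 5.1]{EMR}.

\begin{prop}
Let $p\ge\log n$ and $K_0\le K\le n$. The loss of the wire basket space with threshold $1/K$ is of order $n^2$. If only media without one-sided contacts are admitted, it is of order $Kn+n^2/K$.
\end{prop}
\begin{proof}
The dimension is at most $\#\Gamma_h$, so the loss is $O(n^2)$. For the converse, start from the background medium. On one side of each window, make high a square array of voxels with period three in the layer next to the face. These voxels are attached to a core, and $\beta\equiv1$. By \eqref{eq:near} and Lemma~\ref{lem:char}(ii), $m_K\le N$. On the span of the nodal indicators of their base squares, $a_F\preceq\eta^{-1}b_F$. For large $\eta$ the dimension is therefore of order $Nn^2$.

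Now exclude one-sided contacts. On functions that vanish at the crossing nodes, $b_F$ is the plain sum of squares, and $a_F$ is at least the Dirichlet integral on $F$. The eigenvalues of the discrete Dirichlet Laplacian on $F$ are comparable to $(j^2+k^2)/n^2$, for $1\le j,k<n$. So at most $M_F+O(n^2/K)$ eigenvalues are selected on $F$. Lemma~\ref{lem:cross} gives $M\preceq Kn(m_K+N)$, and the upper bound follows.

The term $n^2/K$ is attained by the background medium, which has $m_K\le N$ and constant coefficients on the faces. The term $Kn$ is attained by $\alpha_{01}$ in Lemma~\ref{lem:wires}, with $R=0$ and $D_0=\lfloor n/40\rfloor$, because the rule has depth one.
\end{proof}

Under these assumptions, the layer of coefficients read in \cite{EMR} suffices to lower the loss from $n^2$ to $Kn+n^2/K^2$, and no further. If one-sided contacts are excluded and $K\ge\sqrt n$, the wire basket space already meets the lower bound of Theorem~\ref{thm:local}.

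All of these are worst case statements. The extremal media are aligned with the partition, and their contrast grows with the size of the mesh. We have not treated wider overlap, nor determined the exact loss of $R$-local rules for $K<\sqrt{\log n}$.

\end{document}
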